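\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\av}{\mathrm{av}}

\begin{document}

\title{Gaussian Extremality and Unbounded Regularization of the Fermionic Entanglement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entanglement cost of a bosonic Gaussian state is given by a single-copy minimization over Gaussian states. We ask how much of this holds for finitely many fermionic modes under the parity superselection rule. We prove that extremality survives: among all states with a given covariance matrix, the Gaussian one has the smallest entanglement cost, defined as the regularized entanglement of formation. The regularization, however, cannot be stopped at any fixed number of copies. For every $K$ there is a twelve-mode Gaussian state whose cost lies strictly below its entanglement of formation per copy at all block lengths up to $K$, with non-Gaussian decompositions allowed. The analogous statement holds for the classical capacity of four thermal attenuators under a suitable quadratic energy constraint. Moreover, no computable function of the number of modes and the relative accuracy bounds the block length needed to approximate such capacities. Finally, the asymptotic covariance optimization for the cost is uncomputable when restricted to Gaussian pure states. Hence either Gaussian optimality fails for fermions even asymptotically, or the entanglement cost of free-fermion states is uncomputable. We do not decide which.
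\end{abstract}
\maketitle

\textit{Introduction.---}
Free fermions are a standard example of a tractable quantum many-body system. Their states are fixed by a covariance matrix, their entropies follow from its spectrum, and their dynamics can be simulated in polynomial time \cite{BravyiFLO}. Gaussian bosons share these features, and one might expect the two information theories to run in parallel.

A basic test is the cost of preparing a mixed state shared by Alice and Bob. The {\em entanglement of formation} \cite{Bennett1996} and its regularization, the {\em entanglement cost} \cite{Hayden2001}, are
\begin{equation}
 \EF(\rho)=\min\sum_jp_jE(\psi_j),\quad
 \EC(\rho)=\lim_{m\to\infty}\frac{\EF(\rho^{\otimes m})}{m}.
 \label{eq:defs}
\end{equation}
The minimum runs over pure-state decompositions of $\rho$, and $E(\psi)$ is the entropy of Alice's modes. For fermions each $\psi_j$ must have definite parity \cite{Banuls2007}, and the modes of different copies anticommute. We take Eq.~\eqref{eq:defs} as the definition of $\EC$.

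For bosons the problem has recently been solved. Adesso proved that, for every two-mode Gaussian state, both quantities equal a minimum over pure Gaussian covariance matrices \cite{Adesso2026}. Gao and Adesso extended this to any number of modes \cite{GaoAdesso2026}, and the classical capacity of all Gaussian channels followed \cite{ALG2026,GaoAdesso2026}. The solution has three parts. {\em Extremality}: no state costs less than the Gaussian state with the same covariance matrix. {\em Additivity}: one copy suffices in Eq.~\eqref{eq:defs}. {\em Gaussian optimality}: Gaussian pure states suffice. The last two together make the cost computable.

For fermions, Bravyi proposed a capacity formula for product channels under the assumption of Gaussian optimality \cite{Bravyi2005}. Salek \emph{et al.} found nonadditivity in the fermionic Gaussian setting \cite{Salek2026}, and Adesso showed that Gaussian decompositions need not attain the single-copy entanglement of formation \cite{AdessoFermion2026}. Failures at one or a few copies do not settle the asymptotic question. They might be finite-size effects of parity, which disappear once the copies are grouped into small blocks.

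In this Letter, we prove extremality for all fermionic states and show that no such grouping restores additivity. Already for twelve modes the required block length is unbounded. The optimization over Gaussian states of many copies is even uncomputable, because it encodes the value of arbitrary nonlocal games \cite{MIPRE}. Unbounded regularization is known for the quantum capacity of specially constructed channels \cite{Cubitt2015}. Here it occurs for the classical capacity of four independent attenuators.

\textit{Main results.---}
For $n$ modes with annihilation operators $a_v$, put $c_{(v,+)}=a_v$ and $c_{(v,-)}=a_v^\dagger$. All states are {\em even}, meaning that they commute with the total parity. The covariance matrix $M_{\alpha\beta}=\langle c_\beta^\dagger c_\alpha-c_\alpha c_\beta^\dagger\rangle$ is Hermitian with $\|M\|\leq1$. It determines a unique Gaussian state $\rho_M$, which is pure exactly when $M^2=I$. Logarithms are natural.

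A state of $m$ copies has a covariance matrix $W$ on $\mathbb C^{2n}\otimes\mathbb C^m$. Its {\em average covariance} $W_\av=\frac1m\Tr_{\mathbb C^m}W$ is the mean of the $m$ one-copy covariance matrices, and its {\em average marginal} is the mean of the $m$ one-copy reduced states. Define
\begin{equation}
 F_m(M)=\frac1m\min\sum_jp_jE(\psi_j),
 \label{eq:Fm}
\end{equation}
where the minimum runs over ensembles of even pure states of $m$ copies whose mixture has average covariance $M$. Let $G_m(M)$ be the same minimum with all $\psi_j$ Gaussian. Both sequences converge to their infima, $F_\infty$ and $G_\infty$. Only second moments are constrained in Eq.~\eqref{eq:Fm}, so every $\rho$ with covariance matrix $M$ obeys
\begin{equation}
 \EF(\rho^{\otimes m})\geq mF_m(M).
 \label{eq:trivial}
\end{equation}
The bosonic analogues of $F_m$ and $G_m$ are all equal to the entanglement cost \cite{GaoAdesso2026}.

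Our first result is that Eq.~\eqref{eq:trivial} is asymptotically tight for Gaussian states.

\textit{Theorem 1.---}
For every even state $\rho$ of finitely many fermionic modes, with covariance matrix $M$, and every bipartition of the modes,
\begin{equation}
 \EF(\rho)\geq\EC(\rho)\geq\EC(\rho_M)=F_\infty(M).
 \label{eq:extremal}
\end{equation}
In particular, $\EC(\rho_M)\leq G_m(M)$ for all $m$.

The inequality is the fermionic counterpart of the extremality theorem of Refs.~\cite{Adesso2026,GaoAdesso2026}. The equality says that any pure state with the right average covariance can serve as a seed for $\rho_M^{\otimes N}$. It need not occur in any decomposition of a tensor power of $\rho_M$. Thus $G_\infty$ is the best rate obtainable from Gaussian seeds, and we call the statement $F_\infty=G_\infty$ {\em asymptotic Gaussian optimality}.

\textit{Proof strategy.---}
The central-limit argument of Wolf, Giedke and Cirac \cite{WGC2006} requires strong superadditivity. As Ref.~\cite{Adesso2026} points out, $\EF$ does not have this property \cite{Hastings2009}. We show that the special case needed for the argument does hold after regularization:
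\begin{equation}
 \EC(\rho)\leq\frac1m\EF(\omega)
 \label{eq:marginal}
\end{equation}
for every $m$-copy state $\omega$ with average marginal $\rho$.

The proof has two steps. First, on many copies of $\omega$ the collective one-copy observables behave as bosonic quadratures. We squeeze them until their second moments match those of independent copies of $\rho$. This creates a bounded number of excitations, so it costs no entanglement per copy. Second, we add a small fraction of fresh copies of $\rho$ and permute all copies at random. A Lindeberg replacement argument \cite{Lindeberg1922} shows that the result is close to $\rho^{\otimes N}$ in trace norm. Theorem~1 then follows because local beam splitters make the average marginal nearly Gaussian \cite{Hudson1973}. Complete proofs are in the Supplemental Material (SM).

The bosonic description of fluctuations is familiar from local asymptotic normality \cite{KahnGuta2009}, and adding copies before permuting is the idea behind Lami's blurring \cite{Lami2025}. Error criteria based on marginals were studied in Ref.~\cite{Ganardi2024}. Equation~\eqref{eq:marginal} holds by the same proof for ordinary finite-dimensional systems. We have not been able to compare it with the recent characterization of $\EC$ in Ref.~\cite{Replica2026}, and we claim no priority for it.

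\textit{Unbounded regularization.---}
A thermal attenuator of transmissivity $\eta$ maps $a$ to $\sqrt\eta\,a+\sqrt{1-\eta}\,e$, where the bath mode $e$ is thermal. All our examples use the channel $\Phi_\varepsilon$ made of $n$ independent attenuators, with transmissivities $\varepsilon,2\varepsilon,\ldots,n\varepsilon$ and bath occupation $1/4$. Give Alice the $n$ outputs, and Bob the $n$ outgoing bath modes together with $n$ modes purifying the bath. A Gaussian input then produces a bipartite Gaussian state of $3n$ modes.

A {\em quadratic energy constraint} bounds the mean value per use of a Hermitian input observable of degree at most two in the $c_\alpha$. Let $\chi_k$ be the largest Holevo information of $k$ channel uses, over ensembles of even states obeying the constraint. The classical capacity is $\cC=\lim_k\chi_k/k$. The signals may be non-Gaussian and entangled across uses.

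\textit{Theorem 2.---}
For every integer $K$ there is a Gaussian state $\rho_M$ of $4+8$ modes such that
\begin{equation}
 \EC(\rho_M)\leq G_\infty(M)<F_k(M)\leq\frac1k\EF(\rho_M^{\otimes k})
 \label{eq:unbounded}
\end{equation}
for all $k\leq K$. There are also an $\varepsilon>0$ and a quadratic energy constraint for which the four-mode channel $\Phi_\varepsilon$ has $\chi_k/k<\cC$ for all $k\leq K$.

The state, $\varepsilon$ and the constraint depend on $K$, while the number of modes does not. Since the gap occurs already for $F_k$, it is not caused by the requirement of decomposing $\rho_M^{\otimes k}$ exactly.

The mechanism is as follows. At weak transmission, a pure Gaussian input has low output entropy if it nearly factorizes over the $n$ attenuators and has definite particle numbers. For $m$ uses, such a state is specified by projections $P_1,\ldots,P_n$ on $\mathbb C^m$, which select the occupied orbitals of each attenuator. Now add a weak hopping term between attenuators $u$ and $v$. It lowers the energy at second order, except where Pauli blocking forbids the hop. It therefore favors orthogonal $P_u$ and $P_v$. With hopping along the edges of a graph, the minimum of output entropy plus energy is, to leading order, proportional to
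\begin{equation}
 f_m=\min_{P_1,\ldots,P_n}\Bigl[2\!\!\sum_{\text{edges }uv}\!\!\tr(P_uP_v)-\mu\sum_v\tr P_v\Bigr],
 \label{eq:fm}
\end{equation}
where $\tr=\frac1m\Tr$ and $\mu$ is a chemical potential. For Gaussian inputs the error is uniform in $m$. At each fixed $m$, non-Gaussian inputs change only higher orders.

For the complete graph on four vertices and $\mu=2x-1$,
\begin{equation}
 f_m+x^2=\min\tr\bigl[(P_1+P_2+P_3+P_4-xI)^2\bigr].
 \label{eq:four}
\end{equation}
Take $x=2-2/p$ with $p$ odd. Four projections can sum to $xI$ in dimension $p$ \cite{KRS2002}, but in no smaller dimension, because their ranks are integers. A Gaussian state of $p$ copies therefore beats every state of fewer copies. Theorem~1 converts this advantage into a bound on the entanglement cost, and the correspondence of Ref.~\cite{MSW2004} converts it into one on the capacity. Sums of projections were used in a similar way to study quantum correlation sets \cite{DPP2019}.

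\textit{Uncomputability.---}
For general graphs, Eq.~\eqref{eq:fm} is a penalized form of the projective packing problem, which encodes nonlocal games \cite{MRV2016}. Combining this with $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIPRE} gives our third result.

\textit{Theorem 3.---}
(a) No algorithm approximates $G_\infty(M)$ to a requested additive accuracy, given a bipartite fermionic covariance matrix $M$ of arbitrary size with algebraic entries.
(b) There is no computable function $K(n,\theta)$ such that
\begin{equation}
 \max_{k\leq K(n,\theta)}\frac{\chi_k}{k}\geq(1-\theta)\,\cC
 \label{eq:truncation}
\end{equation}
holds for all $n$, all rational $\theta\in(0,1)$, all $n$-mode channels $\Phi_\varepsilon$ and all quadratic energy constraints.

Part (b) concerns the unrestricted capacity. Part (a) concerns Gaussian seeds only, and we have not proved that $\EC$ itself is uncomputable. Together with Theorem~1 it gives an alternative. If asymptotic Gaussian optimality holds for all $M$, then no algorithm computes the entanglement cost of fermionic Gaussian states. Otherwise, for some Gaussian state, non-Gaussian seeds are cheaper by a positive amount per copy than Gaussian seeds of any size. In either case the cost is not given by a computable Gaussian optimization of the bosonic kind.

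\textit{Conclusion and Outlook.---}
Gaussian states minimize the fermionic entanglement cost at fixed covariance matrix, and their cost is determined by second-moment constraints alone. Yet no fixed block length attains that cost, or the energy-constrained classical capacity, in all cases. The difference from bosons has a simple origin. Bosonic Gaussian entanglement is geodesically convex, so correlations between copies can be averaged away at no cost \cite{GaoAdesso2026}. A Fermi sea instead selects a subspace of the space of copies, and the subspaces selected by different modes need not commute.

The main open question is whether $F_\infty=G_\infty$. To show that $\EC$ is uncomputable, it would be enough to make the comparison of Gaussian and non-Gaussian inputs to $\Phi_\varepsilon$ effective and uniform in the number of uses.

\onecolumngrid
\clearpage

\setcounter{section}{0}
\setcounter{equation}{0}
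\setcounter{secnumdepth}{1}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{center}
{\large\bfseries Supplemental Material for\\[2pt]
``Gaussian Extremality and Unbounded Regularization of the Fermionic Entanglement Cost''}
\end{center}

\section{Preliminaries}

The notation is that of the Letter. We write $S$ for the von Neumann entropy, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms.

\emph{Copies.} In a Jordan--Wigner representation ordered copy by copy, an even operator of one copy acts on one tensor factor. A product of even states is therefore an ordinary tensor product. Entropy is additive on such products and subadditive on even states.

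Two kinds of unitary are products of an even unitary of Alice and an even unitary of Bob, and so preserve entanglement. The first is the parity operator of a single copy. The second is a rotation $c^{(i)}\mapsto\sum_jg_{ij}c^{(j)}$ of the copy index by $g\in\mathrm O(N)$, which includes the permutations of copies. On operators commuting with the parity of every copy, a permutation acts as the ordinary permutation of tensor factors.

\emph{Entanglement of formation.} By its definition, $\EF$ is convex and subadditive, and $\EF(\omega)\leq S(\omega_A)$. A decomposition into vectors of definite parity is a pair of decompositions of the two parity blocks of $\omega$. Thus $\EF(\omega)$ is the ordinary entanglement of formation of $\omega$ supplemented by a classical record of its parity, with Alice's modes ordered first. The continuity bound of Ref.~\cite{Winter2016}, Corollary~4, then gives
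\begin{equation}
 |\EF(\omega)-\EF(\omega')|\leq\|\omega-\omega'\|_1^{1/2}\,(nN+1)\ln2+2\ln2
 \label{S:cont}
\end{equation}
for even states of $N$ copies of $n$ modes.

By compactness and Carath\'eodory's theorem, finite ensembles attain $F_m$ and $G_m$. Both functions are convex in $M$. The sequences $mF_m$ and $mG_m$ are subadditive, so their limits $F_\infty$ and $G_\infty$ exist, equal the infima, and are convex.

\emph{Gaussian states} \cite{BravyiFLO}. Let $\Sigma$ exchange the labels $(v,+)$ and $(v,-)$. The covariance matrices are the Hermitian contractions with $\overline M=-\Sigma M\Sigma$. Each is a convex combination of pure ones. The entropy is
\begin{equation}
 S(\rho_M)=\tfrac12\Tr\varphi(M),\qquad
 \varphi(w)=-\tfrac{1+w}2\ln\tfrac{1+w}2-\tfrac{1-w}2\ln\tfrac{1-w}2,\qquad
 \varphi'(w)=-\operatorname{artanh}w,
 \label{S:entropy}
\end{equation}
and is concave in $M$. The support of $\rho_M$ is the joint kernel of those linear combinations $e$ of the $c_\alpha$ for which $\langle e^\dagger e\rangle=0$. It therefore contains the support of every state with covariance matrix $M$.

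\section{Proof of Theorem 1}

Fix an even state $\rho$ of $n$ modes, and let $\mathfrak A$ be the algebra of even operators on its support. Choose a basis $X_1,\ldots,X_r$ of the real space of Hermitian $X\in\mathfrak A$ with $\Tr\rho X=0$. Let $\rho,Y_1,\ldots,Y_r$ be the basis dual to $I,X_1,\ldots,X_r$, so that $\Tr Y_a=0$ and $\Tr Y_aX_b=\delta_{ab}$.

An even state $\omega$ of $L$ copies with average marginal $\rho$ is supported on $(\operatorname{supp}\rho)^{\otimes L}$. For such a state put
\begin{equation}
 Z_a=\frac1{\sqrt L}\sum_{i=1}^LX_a^{(i)},\qquad
 \Delta_{ab}(\omega)=\Tr\omega Z_aZ_b-\Tr\rho X_aX_b
 =\frac1L\sum_{i\neq j}\Tr\omega X_a^{(i)}X_b^{(j)}.
 \label{S:Delta}
\end{equation}
The matrix $\Delta$ is real and symmetric, and we write $|\Delta|=\max_{a,b}|\Delta_{ab}|$. We first make $\Delta$ small, and then show that this suffices to prepare independent copies of $\rho$.

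\subsection{Matching the collective fluctuations}

\begin{lemma}\label{lem:squeeze}
Let $\omega$ be an even state of $m$ copies with average marginal $\rho$, and let $\zeta>0$. For some $L$ there is an even state $\omega'$ of $L$ copies with average marginal $\rho$ such that
\[
 |\Delta(\omega')|\leq\zeta,\qquad \frac{S(\omega'_A)}L\leq\frac{S(\omega_A)}m+\zeta .
\]
\end{lemma}

\begin{proof}
Replace $\omega$ by $\omega^{\otimes j}\otimes\rho$ with $j$ large. This changes the entropy per copy arbitrarily little, and gives every nonzero real combination of the $Z_a$ a positive variance. We keep the names $\omega$ and $m$, and call these $m$ copies a block.

Purify $\omega$ by a vector $\xi\in\cK=(\operatorname{supp}\rho)^{\otimes m}\otimes\mathbb C^D$, with $D$ so large that $\cK_0=\xi^\perp$ has dimension at least $r$. The vectors $z_a=Z_a\xi$ lie in $\cK_0$ and are linearly independent over $\mathbb R$. Choose also $y_a\in\cK_0$ with $\langle y_a,y_b\rangle=\Tr\rho X_aX_b$. These are independent over $\mathbb R$ because $\rho$ is faithful on $\mathfrak A$.

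Since $\Delta$ is real, $\operatorname{Im}\langle z_a,z_b\rangle=\operatorname{Im}\langle y_a,y_b\rangle$. Witt's theorem states that a form-preserving isomorphism between two subspaces of a symplectic space extends to the whole space \cite{Artin}. Hence a real-linear symplectic map of $(\cK_0,\operatorname{Im}\langle\cdot,\cdot\rangle)$ sends each $z_a$ to $y_a$. Let $Q(z)=b(z)+b^\dagger(z)$ be the field operators on the bosonic Fock space over $\cK_0$, and let $U$ be the Gaussian unitary implementing this map, so that $U^\dagger Q(z_a)U=Q(y_a)$. Then $\phi=U|0\rangle$ satisfies
\begin{equation}
 \langle\phi|Q(z_a)Q(z_b)|\phi\rangle=\Tr\rho X_aX_b .
 \label{S:target}
\end{equation}
It has finite mean excitation number and contains only even excitation numbers. Truncate $\phi$ to at most $\ell$ excitations and normalize it. For large $\ell$, Eq.~\eqref{S:target} then holds within $\zeta/2$, and $\langle\phi|Q(z_a)|\phi\rangle=0$ by parity.

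Identify the symmetric subspace of $\cK^{\otimes R}$ with the Fock states of at most $R$ excitations, $\xi^{\otimes R}$ being the vacuum. If $\hat N$ counts excitations and $Z_a^{[k]}$ acts on block $k$, then
\begin{equation}
 \sum_{k=1}^RZ_a^{[k]}=b^\dagger(z_a)\sqrt{R-\hat N}+\sqrt{R-\hat N}\,b(z_a)+\mathrm d\Gamma(Z_a^0),
\end{equation}
where the last term is the second quantization of the compression of $Z_a$ to $\cK_0$. So $R^{-1/2}\sum_kZ_a^{[k]}\phi\to Q(z_a)\phi$ as $R\to\infty$. Since $\phi$ has at most $\ell$ excitations, its one-block marginal tends to $|\xi\rangle\langle\xi|$.

Trace out the purifying systems and dephase the parity of each block. This does not change the moments of the $Z_a^{[k]}$, and gives an even state $\omega_R$ of $mR$ copies. By subadditivity, $S((\omega_R)_A)\leq RS(\omega_A)+o(R)$.

It remains to correct the mean. Let $\omega_R^{(i)}$ be the one-copy marginals. The normalized first moments tend to zero, so $B_R=\sum_i(\omega_R^{(i)}-\rho)\in\mathfrak A$ has norm $o(\sqrt R)$. With $j=\lceil\sqrt R\rceil$, the operator $\rho-B_R/j$ is therefore a state for large $R$. Put $\omega'=\omega_R\otimes(\rho-B_R/j)^{\otimes j}$, whose average marginal is exactly $\rho$. The sum of $X_a$ over the added copies has second moment $o(R)$, and these copies add entropy $O(\sqrt R)$. Both claims follow for large $R$.
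\end{proof}

\subsection{From two moments to trace distance}

Let $\Sym$ denote the average over all permutations of the copies.

\begin{lemma}\label{lem:lindeberg}
There is a constant $c_\rho$ with the following property. Let $\omega\in\mathfrak A^{\otimes L}$ be a state with average marginal $\rho$, and let $\lambda>0$. Put $N'=\lceil\lambda JL\rceil$ and $N=JL+N'$. Then
\begin{equation}
 \limsup_{J\to\infty}\bigl\|\Sym(\omega^{\otimes J}\otimes\rho^{\otimes N'})-\rho^{\otimes N}\bigr\|_1
 \leq c_\rho|\Delta(\omega)|/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Equip $\mathfrak A$ with the inner product $(Y,Y')=\Tr(\rho^{-1/2}Y^\dagger\rho^{-1/2}Y')$, and its tensor powers with the product inner product. H\"older's inequality gives $\|Y\|_1\leq(Y,Y)^{1/2}$. Moreover $(\rho,\rho)=1$ and $(\rho,Y_a)=0$. Let $c=\max_a(Y_a,Y_a)^{1/2}$.

On $q$ copies, the symmetrization of $Y_{a_1}\otimes\cdots\otimes Y_{a_k}\otimes\rho^{\otimes(q-k)}$ is an average of $\binom qk$ terms, one for each set of positions of the $Y$'s. These terms are mutually orthogonal and have norm at most $c^k$. Hence
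\begin{equation}
 \bigl\|\Sym(Y_{a_1}\otimes\cdots\otimes Y_{a_k}\otimes\rho^{\otimes(q-k)})\bigr\|_1\leq c^k\binom qk^{-1/2}.
 \label{S:orth}
\end{equation}

Now replace the $J$ factors $\omega$ by $\rho^{\otimes L}$, one at a time. Symmetrizing a subset of the copies first does not change the full symmetrization, and $\Sym$ contracts the trace norm. So each replacement costs at most
\begin{equation}
 \bigl\|\Sym\bigl((\omega-\rho^{\otimes L})\otimes\rho^{\otimes N'}\bigr)\bigr\|_1 .
 \label{S:step}
\end{equation}
Expand $\omega$ in products of the basis $\rho,Y_1,\ldots,Y_r$. The coefficients are the expectations of the corresponding products of $I,X_1,\ldots,X_r$. After symmetrization the terms with one $Y$ cancel, because the average marginal is $\rho$. The terms with two $Y$'s sum to
\[
 \frac L2\sum_{a,b}\Delta_{ab}\Sym\bigl(Y_a\otimes Y_b\otimes\rho^{\otimes(L+N'-2)}\bigr).
\]
The number of remaining terms and their coefficients do not depend on $J$. By Eq.~\eqref{S:orth} with $q=L+N'$, the quantity \eqref{S:step} is at most $Lr^2c^2|\Delta|/N'+O(J^{-3/2})$. Summing over the $J$ replacements proves the claim with $c_\rho=r^2c^2$.
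\end{proof}

\begin{theorem}\label{thm:marginal}
If an even state $\omega$ of $m$ copies has average marginal $\rho$, then $\EC(\rho)\leq S(\omega_A)/m$.
\end{theorem}

\begin{proof}
Take $\omega'$ from Lemma~\ref{lem:squeeze} and dephase the parity of each copy. The resulting state $\omega''\in\mathfrak A^{\otimes L}$ has the same marginals and the same $\Delta$. Dephasing and symmetrization are mixtures of local unitaries, so
\[
 \EF\bigl(\Sym(\omega''^{\otimes J}\otimes\rho^{\otimes N'})\bigr)\leq JS(\omega'_A)+N'n\ln2 .
\]
Divide by $N$ and let $J\to\infty$. Lemma~\ref{lem:lindeberg} and Eq.~\eqref{S:cont} give
\[
 \EC(\rho)\leq\frac{S(\omega_A)}m+\zeta+\Bigl(\lambda+\sqrt{c_\rho\zeta/\lambda}\Bigr)n\ln2 .
\]
Let $\zeta\to0$ and then $\lambda\to0$.
\end{proof}

To pass from $S(\omega_A)$ to an ensemble average, let $\{p_j,\psi_j\}$ be a finite ensemble on $m$ copies. Draw $R$ members independently, sort them by their label, and call the resulting mixed state of $mR$ copies $\widetilde\omega$. It has the same average marginal as $\sum_jp_j\psi_j$. It is a mixture of polynomially many product vectors, so
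\begin{equation}
 S(\widetilde\omega_A)\leq R\sum_jp_jE(\psi_j)+O(\ln R).
 \label{S:sort}
\end{equation}
Applying Theorem~\ref{thm:marginal} to $\widetilde\omega$ proves Eq.~\eqref{eq:marginal} of the Letter.

\subsection{Completion of the proof}

Let $\omega$ be an even state of $m$ copies with average covariance $M$. We claim that
\begin{equation}
 \EC(\rho_M)\leq S(\omega_A)/m .
 \label{S:covseed}
\end{equation}

Rotate the $N=mR$ copies of $\omega^{\otimes R}$ by a Haar-random $g\in\mathrm O(N)$. This preserves Alice's entropy and the average covariance. A row of $g$ is a uniform unit vector, which we split into $R$ pieces $u_k\in\mathbb R^m$. Fermionic cumulants add over independent even states \cite{Hudson1973}. The cumulant of order $l$ of the corresponding rotated copy is therefore $\sum_k\kappa_l(u_k)$, where $\kappa_l$ is a fixed homogeneous polynomial of degree $l$ that vanishes for odd $l$.

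As $R\to\infty$, we have $\sum_ku_ku_k^{\mathsf T}\to I/m$ and $\sum_k|u_k|^4\to0$ in probability. So the covariance matrix of that copy tends to $M$, its higher cumulants tend to zero, and its expected distance from $\rho_M$ tends to zero. All rows have the same distribution. We can thus choose $g=g_R$ so that the average marginal $\rho'$ tends to $\rho_M$.

The state $\rho'$ has covariance matrix $M$, so its support lies in that of $\rho_M$. Fix a rational $\lambda>0$. For large $R$, the operator $\rho_M+(\rho_M-\rho')/\lambda$ is a state. Choose $R$ with $\lambda N$ an integer and append $\lambda N$ copies of this state. The average marginal is now exactly $\rho_M$, and Theorem~\ref{thm:marginal} gives $\EC(\rho_M)\leq S(\omega_A)/m+\lambda n\ln2$. Letting $\lambda\to0$ proves Eq.~\eqref{S:covseed}.

Apply Eq.~\eqref{S:covseed} to the sorted state built from an ensemble attaining $F_m(M)$. By Eq.~\eqref{S:sort}, $\EC(\rho_M)\leq F_m(M)$ for every $m$. Conversely, Eq.~\eqref{eq:trivial} of the Letter gives $\EC(\rho)\geq F_\infty(M)$ for every $\rho$ with covariance matrix $M$, including $\rho_M$. Finally, $\EF\geq\EC$ by subadditivity. This proves Theorem~1.

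\section{Weak attenuators and projections}

Fix a graph on the vertices $1,\ldots,n$, with edge set $\mathcal E$, and a rational $\mu\in[0,3]$. Write $f(P)$ for the expression minimized in Eq.~\eqref{eq:fm} of the Letter. For a quadratic input observable $H$, the expectation $\langle H\rangle_M$ is a real affine function of $M$, and every such function arises in this way. For an input $\omega$ of $m$ copies with covariance matrix $W$, define
\begin{equation}
 \mathcal L(\omega)=\frac1mS(\Phi_\varepsilon^{\otimes m}(\omega))+\langle H\rangle_{W_\av},\qquad
 v_m=\min_{\omega\text{ even}}\mathcal L(\omega),\qquad
 g_m=\min_{\omega\text{ pure Gaussian}}\mathcal L(\omega).
\end{equation}

\begin{theorem}\label{thm:effective}
There is an integer $c_0\geq1$, computable from $n$, with the following property. For rational $0<\varepsilon,\delta\leq1/c_0$ one can compute a quadratic observable $H$ such that, for all $m$,
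\begin{align}
 \bigl|g_m-\tfrac14\varepsilon^2\delta^2f_m\bigr|&\leq c_0\varepsilon^2(\delta^3+\varepsilon),
 \label{S:gm}\\
 0\leq g_m-v_m&\leq c_m\varepsilon^4,
 \label{S:vm}
\end{align}
where $c_m$ depends only on $n$ and $m$. Moreover, every $m$-copy covariance matrix $W$ obeys
\begin{equation}
 \Bigl|S(\Phi_\varepsilon(\rho_{W_\av}))-\frac1mS(\Phi_\varepsilon^{\otimes m}(\rho_W))\Bigr|\leq c_0\varepsilon^2 .
 \label{S:small}
\end{equation}
\end{theorem}

The next three subsections give the proof. Constants implied by $O(\cdot)$ in the first two are computable from $n$ and independent of $m$. We view $W$ as a $2n\times2n$ array of $m\times m$ blocks $W_{\alpha\beta}$. Matrices on $\mathbb C^{2n}$ act as the identity on $\mathbb C^m$.

\subsection{Expansion of the output entropy}

Let $t$ and $Z$ be diagonal, with $t_{(v,\pm)}=v$ and $Z_{(v,\pm)}=\pm1$. The bath has covariance matrix $-Z/2$. The output covariance matrix is therefore
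\begin{equation}
 -\tfrac12Z+\varepsilon D,\qquad D=t^{1/2}\bigl(W+\tfrac12Z\bigr)t^{1/2},\qquad\|D\|\leq\tfrac32n .
\end{equation}
For complex $|\varepsilon|\leq1/(6n)$ this matrix has norm at most $3/4$. Since $\varphi$ is analytic in the unit disk, Cauchy's estimate controls the Taylor expansion of Eq.~\eqref{S:entropy}:
\begin{equation}
 S(\Phi_\varepsilon^{\otimes m}(\rho_W))=nm\,\varphi(\tfrac12)+\frac{\varepsilon\ln3}4\Tr ZD
 -\frac{\varepsilon^2}4\sum_{\alpha,\beta}L_{\alpha\beta}\|D_{\alpha\beta}\|_2^2+O(m\varepsilon^3).
 \label{S:taylor}
\end{equation}
Here $L_{\alpha\beta}$ is the divided difference of $\operatorname{artanh}$ at $-Z_\alpha/2$ and $-Z_\beta/2$. It equals $4/3$ if $\alpha$ and $\beta$ carry the same sign, and $\ln3$ otherwise. The first two terms of Eq.~\eqref{S:taylor}, divided by $m$, depend only on $W_\av$. This proves Eq.~\eqref{S:small}.

Up to an affine function of $W_\av$, the sum in Eq.~\eqref{S:taylor} is $\sum_{\alpha,\beta}L_{\alpha\beta}t_\alpha t_\beta\|W_{\alpha\beta}\|_2^2$. If $W^2=I$, then $\sum_\beta\|W_{\alpha\beta}\|_2^2=m$ for each $\alpha$, and this expression equals $\frac43m\Tr_{\mathbb C^{2n}}t^2-\cD(W)$, where
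\begin{equation}
 \cD(W)=\sum_{\alpha\neq\beta}\kappa_{\alpha\beta}\|W_{\alpha\beta}\|_2^2,\qquad
 \kappa_{\alpha\beta}=\tfrac23(t_\alpha-t_\beta)^2+\bigl(\tfrac43-L_{\alpha\beta}\bigr)t_\alpha t_\beta .
\end{equation}
Since $4/3-\ln3>1/5$, we have $\kappa_{\alpha\beta}>1/5$ for all $\alpha\neq\beta$. Thus there is an explicit affine function $\ell_\varepsilon$, independent of $m$, such that every pure Gaussian input satisfies
\begin{equation}
 S(\Phi_\varepsilon^{\otimes m}(\rho_W))=m\,\ell_\varepsilon(W_\av)+\frac{\varepsilon^2}4\cD(W)+O(m\varepsilon^3).
 \label{S:stiff}
\end{equation}
The form $\cD$ penalizes correlations between different attenuators. It also penalizes pairing, because the bath occupation differs from $1/2$.

\subsection{The effective problem}

Define a hopping matrix $s$ and a diagonal matrix $b$ by
\[
 s_{(u,\pm),(v,\pm)}=\pm\frac{|u-v|}{\sqrt6}\quad(uv\in\mathcal E),\qquad
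 b_{(v,\pm)}=\pm\frac{\deg v-\mu}4,
\]
with all other entries zero. The nonzero entries of $s$ satisfy $s_{\alpha\beta}^2=\kappa_{\alpha\beta}/4$. With $e_0=|\mathcal E|-\mu n/2$, define $H$ by
\begin{equation}
 \langle H\rangle_M=-\ell_\varepsilon(M)+\frac{\varepsilon^2}4\bigl[-2\delta\Tr sM+\delta^2\Tr bM+\delta^2e_0\bigr].
\end{equation}
By Eq.~\eqref{S:stiff}, the next lemma implies Eq.~\eqref{S:gm}.

\begin{lemma}\label{lem:second}
The minimum of $\mathcal J(W)=\cD(W)-2\delta\Tr sW+\delta^2\Tr bW+m\delta^2e_0$ over pure covariance matrices is $m\delta^2f_m+O(m\delta^3)$.
\end{lemma}

\begin{proof}
Let $T$ be a block-diagonal covariance matrix. Its blocks are Hermitian contractions $T_{(v,+)}=T_v$ and $T_{(v,-)}=-\overline{T_v}$. Put $P_v=(I+T_v)/2$ and $s_T=(s-TsT)/2$. Then
\[
 \|(s_T)_{\alpha\beta}\|_2^2=\tfrac14s_{\alpha\beta}^2\|I-T_\alpha T_\beta\|_2^2
 \leq\tfrac12s_{\alpha\beta}^2\,(m-\Tr T_\alpha T_\beta),
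\]
with equality if $T^2=I$. Each edge contributes four ordered pairs $(\alpha,\beta)$. Hence
\begin{equation}
 -\sum_{\alpha\neq\beta}\frac{\|(s_T)_{\alpha\beta}\|_2^2}{\kappa_{\alpha\beta}}+\Tr bT+me_0
 \geq m\Bigl[-\frac12\sum_{uv\in\mathcal E}(1-\tr T_uT_v)+\frac12\sum_v(\deg v-\mu)\tr T_v+e_0\Bigr]=mf(P),
 \label{S:eff}
\end{equation}
again with equality if $T^2=I$. The function $f$ is affine in each $P_v$ separately. Its minimum over $0\leq P_v\leq I$ is therefore attained at projections, and $f(P)\geq f_m$.

\emph{Lower bound.} Write a pure $W$ as $T+V$, with $T$ block diagonal and $V$ block off-diagonal, so that $\|V\|\leq2$. The diagonal and off-diagonal parts of $W^2=I$ read
\[
 T^2+(V^2)_{\rm d}=I,\qquad TV+VT+(V^2)_{\rm o}=0 .
\]
Multiplying the second equation by $T$ on the right gives $V+TVT=V(V^2)_{\rm d}-(V^2)_{\rm o}T$. So $\|V+TVT\|_1\leq4\|V\|_2^2\leq20\,\cD(W)$. Since $\Tr sW=\Tr s_TV+\frac12\Tr s(V+TVT)$, we obtain
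\[
 \mathcal J(W)\geq(1-20\delta\|s\|)\,\cD(W)-2\delta\Tr s_TV+\delta^2\Tr bT+m\delta^2e_0 .
\]
Complete the square in each block $V_{\alpha\beta}$ and use Eq.~\eqref{S:eff}. This yields $\mathcal J(W)\geq m\delta^2f_m-O(m\delta^3)$.

\emph{Upper bound.} Build $T$ from projections attaining $f_m$, and put $V_{\alpha\beta}=(s_T)_{\alpha\beta}/\kappa_{\alpha\beta}$ for $\alpha\neq\beta$ and $V_{\alpha\alpha}=0$. The matrix $V$ is Hermitian, obeys $\overline V=-\Sigma V\Sigma$, anticommutes with $T$, and has norm $O(1)$. Consequently
\[
 W=(T+\delta V)(I+\delta^2V^2)^{-1/2}
\]
is a pure covariance matrix, and $\|W-T-\delta V\|=O(\delta^2)$. We have $\Tr sT=0$ and $\Tr sV=\Tr s_TV=\cD(V)$. The equality case of Eq.~\eqref{S:eff} now gives $\mathcal J(W)=m\delta^2f_m+O(m\delta^3)$.
\end{proof}

\subsection{Non-Gaussian inputs at fixed block length}

Let $\omega$ be an even input of $m$ copies with covariance matrix $W$. Let $\tau$ and $\tau_G$ be the outputs of $\omega$ and $\rho_W$. In the Heisenberg picture, an output monomial becomes a polynomial in the input operators whose terms of degree $l$ carry a factor $\varepsilon^{l/2}$. The two inputs agree on all monomials of degree at most three. Hence $\|\tau-\tau_G\|_2\leq c'_m\varepsilon^2$, with $c'_m$ depending only on $n$ and $m$.

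The state $\tau_G$ is Gaussian, has the same covariance matrix as $\tau$, and has all eigenvalues at least $8^{-nm}$. As $\ln\tau_G$ is quadratic,
\[
 S(\tau_G)-S(\tau)=D(\tau\|\tau_G)\leq\Tr\bigl[(\tau-\tau_G)^2\tau_G^{-1}\bigr]\leq c_m\varepsilon^4 .
\]
Thus $\mathcal L(\omega)\geq\mathcal L(\rho_W)-c_m\varepsilon^4$. The function $W\mapsto\mathcal L(\rho_W)$ is concave, so it is at least $g_m$. This proves Eq.~\eqref{S:vm} and completes the proof of Theorem~\ref{thm:effective}. This last estimate is the only one that is not uniform in $m$.

\subsection{From output entropy to cost and capacity}

Purify each bath mode by an even pure Gaussian state of two modes. The dilation of $\Phi_\varepsilon$ is then an isometry $\mathcal V$ from $n$ to $n+2n$ modes, which preserves parity and Gaussianity. It acts on covariance matrices by an injective affine map $\iota$, whose coefficients are algebraic for rational $\varepsilon$.

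The range of $\mathcal V$ is the joint kernel of $2n$ annihilation operators. In an ensemble with average covariance $\iota(M)$, these operators have zero occupation in every copy. Each member is therefore $\mathcal V^{\otimes m}\psi$ for some input $\psi$. It is Gaussian exactly when $\psi$ is, and its entanglement is the output entropy of $\psi$. It follows that
\begin{equation}
 v_m=\min_M\bigl[F_m(\iota(M))+\langle H\rangle_M\bigr],\qquad
 g_m=\min_M\bigl[G_m(\iota(M))+\langle H\rangle_M\bigr].
 \label{S:legendre}
\end{equation}

\begin{corollary}\label{cor:gaps}
Let $M_*$ be the average covariance of a pure Gaussian input attaining $g_p$. For all $k$,
\begin{equation}
 F_k(\iota(M_*))-G_\infty(\iota(M_*))\geq v_k-g_p .
 \label{S:stategap}
\end{equation}
There are also a quadratic energy constraint and a number $R_*\leq c_0\varepsilon^2$ such that, for all $k$,
\begin{equation}
 \frac{\chi_k}k\leq R_*-(v_k-g_p),\qquad \cC\geq R_* .
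 \label{S:capgap}
\end{equation}
\end{corollary}

\begin{proof}
We have $G_\infty(\iota(M_*))\leq G_p(\iota(M_*))\leq g_p-\langle H\rangle_{M_*}$. Equation~\eqref{S:legendre} gives $F_k(\iota(M_*))\geq v_k-\langle H\rangle_{M_*}$. This proves Eq.~\eqref{S:stategap}.

The state $\tau_*=\Phi_\varepsilon(\rho_{M_*})$ is faithful and Gaussian, so $H'=H-\Phi_\varepsilon^\dagger(\ln\tau_*)$ is quadratic. Require the mean of $H'$ per use to be at most $\mathsf E=\langle H'\rangle_{M_*}=\langle H\rangle_{M_*}+S(\tau_*)$, and put $R_*=\mathsf E-g_p$. Equation~\eqref{S:small} gives $R_*\leq c_0\varepsilon^2$.

For an admissible ensemble $\{p_j,\omega_j\}$ on $k$ uses, the Holevo information is at most
\[
 \sum_jp_jD\bigl(\Phi_\varepsilon^{\otimes k}(\omega_j)\,\big\|\,\tau_*^{\otimes k}\bigr)
 \leq k\mathsf E-k\sum_jp_j\mathcal L(\omega_j)\leq k(\mathsf E-v_k).
\]
This is the first inequality in Eq.~\eqref{S:capgap}. For the second, pull back an optimal decomposition of $\rho_{\iota(M_*)}^{\otimes N}$ through $\mathcal V^{\otimes N}$, as in Ref.~\cite{MSW2004}. The result is an admissible ensemble with average $\rho_{M_*}^{\otimes N}$. Letting $N\to\infty$ and using Theorem~1,
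\[
 \cC\geq S(\tau_*)-\EC(\rho_{\iota(M_*)})\geq S(\tau_*)-G_p(\iota(M_*))\geq R_* .\qedhere
\]
\end{proof}

\section{Proof of Theorem 2}

Choose an odd integer $p>\max\{K,1\}$, and put $x=2-2/p$ and $\mu=2x-1$. Take the complete graph on four vertices. Expanding the square gives Eq.~\eqref{eq:four} of the Letter.

We recall why $f_p=-x^2$ \cite{KRS2002}. Let $\Lambda$ be diagonal on $\mathbb C^p$, with eigenvalues $2j/p$ for $j=0,\ldots,p-1$. The eigenvalues with $j\neq0$ form pairs $1\pm c$ with $0<c<1$. On each pair, $\operatorname{diag}(1+c,1-c)$ is the sum of the projections onto the two unit vectors $(\sqrt{1+c},\pm\sqrt{1-c})/\sqrt2$. So $\Lambda$ is a sum of two projections. The matrix $xI-\Lambda$ has the same spectrum as $\Lambda$, and is also a sum of two projections. Thus four projections sum to $xI$.

For $k<p$, the number $\tr\sum_vP_v$ is a multiple of $1/k$, while $x$ has denominator $p$ in lowest terms. They differ by at least $1/(kp)$. By the Cauchy--Schwarz inequality, $f_k+x^2\geq(kp)^{-2}$, and so $f_k-f_p\geq p^{-4}$.

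Theorem~\ref{thm:effective} now gives, for $k\leq K$,
\[
 v_k-g_p\geq\varepsilon^2\Bigl[\frac{\delta^2}{4p^4}-2c_0(\delta^3+\varepsilon)-c_k\varepsilon^2\Bigr].
\]
Choose first $\delta$ and then $\varepsilon$ small enough that the bracket is positive for all $k\leq K$. With $M=\iota(M_*)$, Corollary~\ref{cor:gaps} gives the strict inequality in Eq.~\eqref{eq:unbounded} of the Letter, as well as $\chi_k/k<\cC$. The two outer inequalities in Eq.~\eqref{eq:unbounded} are Theorem~1 and Eq.~\eqref{eq:trivial}. This proves Theorem~2.

\section{Proof of Theorem 3}

\subsection{Graphs from Turing machines}

We use the main theorem of Ref.~\cite{MIPRE} in its synchronous form. From a Turing machine one can compute a two-player game, with a finite question set $\cX$ and a finite answer set common to both players, that has the following two properties. Call $(x,a,y,b)$ {\em rejected} if the questions $(x,y)$ have positive probability and the answers $(a,b)$ lose.

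(i) If the machine halts, the game has a perfect finite-dimensional synchronous strategy. That is, for some $p$ there are projective measurements $\{P_{xa}\}_a$ on $\mathbb C^p$ with $P_{xa}P_{yb}=0$ for all rejected $(x,a,y,b)$.

(ii) If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

Following Ref.~\cite{MRV2016}, form a graph whose vertices are the pairs $(x,a)$ for which $(x,a,x,a)$ is not rejected. Join $(x,a)$ to $(x,a')$ whenever $a\neq a'$. For $x\neq y$, join $(x,a)$ to $(y,b)$ if $(x,a,y,b)$ or $(y,b,x,a)$ is rejected, and call this a cross edge. Let $n$ be the number of vertices. We may assume $n\geq1$, since otherwise (i) fails and the machine does not halt. Put $\mu=1$ and $\gamma=(20n^2)^{-2}$.

\begin{lemma}\label{lem:game}
For all $m$, $f_m\geq-|\cX|$. If the machine halts, then $f_p=-|\cX|$ for some $p$. If it does not halt, then $f_m\geq-|\cX|+\gamma$ for all $m$.
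\end{lemma}

\begin{proof}
Let $A_x=\sum_aP_{xa}$, and write $|Y|_2=(\tr Y^\dagger Y)^{1/2}$. Expanding the squares gives
\begin{equation}
 f(P)+|\cX|=\sum_x|A_x-I|_2^2+2\!\!\sum_{\text{cross edges }uv}\!\!\tr P_uP_v .
 \label{S:sos}
\end{equation}
This is nonnegative, and it vanishes for the measurements in (i).

Suppose that it is smaller than $\gamma$. Then $|A_x-I|_2\leq\sqrt\gamma$ for each $x$. Every edge satisfies $\tr P_uP_v\leq2\sqrt\gamma$. For cross edges this is immediate, and for the others it follows from $\sum_{a\neq a'}\tr P_{xa}P_{xa'}=\tr(A_x^2-A_x)\leq\gamma+\sqrt\gamma$.

Using functional calculus, put $B_x=\max\{A_x,1\}^{-1/2}$ and $E_{xa}=B_xP_{xa}B_x$. Then $|B_x-I|_2\leq\sqrt\gamma/2$, so $|E_{xa}-P_{xa}|_2\leq\sqrt\gamma$. Also $\sum_aE_{xa}=\min\{A_x,1\}\leq I$, and the remainder $I-\sum_aE_{xa}$ has normalized trace at most $\sqrt\gamma$.

Let the players share a maximally entangled state. The first measures $\{E_{xa}\}_a$, the second measures the transposed operators, and each answers arbitrarily on the remaining outcome. Every rejected pair of vertices is an edge, and occurs with probability $\tr E_uE_v\leq4\sqrt\gamma$. For each pair of questions the players therefore lose with probability at most $(2+4n^2)\sqrt\gamma<1/2$. By (ii), the machine halts.
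\end{proof}

In both parts below we apply Theorem~\ref{thm:effective} to this graph, with $\delta=\gamma/(100c_0)$.

\subsection{Part (a)}

Take $\varepsilon=\delta^3$, and let $g_\infty=\inf_mg_m$. By Eq.~\eqref{S:gm},
\[
 \bigl|4\delta^{-8}g_\infty-\inf_mf_m\bigr|\leq8c_0\delta<\gamma/10 .
\]
By Lemma~\ref{lem:game}, an algorithm approximating $g_\infty$ to any requested accuracy would decide the halting problem. It remains to obtain such an algorithm from one for $G_\infty$.

By Eq.~\eqref{S:legendre}, $g_\infty=\inf_M[h(M)+\langle H\rangle_M]$, where $h=G_\infty\circ\iota$. The input covariance matrices form the unit ball $\mathcal B$ of a finite-dimensional real normed space. On $\mathcal B$ the function $h$ is convex, with values in $[0,n\ln2]$. For $0<\lambda<1$, convexity gives $h((1-\lambda)M)\leq h(M)+\lambda n\ln2$. It also shows that $h$ is Lipschitz on $(1-\lambda)\mathcal B$, with constant $(n\ln2)/\lambda$.

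The infimum can therefore be approximated, with a known error, by a minimum over a finite net of rational points of $(1-\lambda)\mathcal B$. At these points $\iota(M)$ has algebraic entries. An algorithm for $G_\infty$ would thus give one for $g_\infty$, which proves part (a).

\subsection{Part (b)}

Suppose that a computable $K(n,\theta)$ satisfies Eq.~\eqref{eq:truncation} of the Letter. Put $\theta=\delta^2\gamma/(16c_0)$ and $K=K(n,\theta)$. Both are computable from the machine. We claim that if the machine halts, then
\begin{equation}
 \min_{k\leq K}f_k\leq-|\cX|+\gamma/2 .
 \label{S:test}
\end{equation}

Assume instead that the machine halts and Eq.~\eqref{S:test} fails. Take $p$ from Lemma~\ref{lem:game}. For all $k\leq K$ and sufficiently small $\varepsilon$, Theorem~\ref{thm:effective} gives
\[
 v_k-g_p\geq\varepsilon^2\Bigl[\frac{\delta^2\gamma}8-\frac{\delta^2\gamma}{50}-2c_0\varepsilon-c_k\varepsilon^2\Bigr]
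 >\frac{\varepsilon^2\delta^2\gamma}{16}=\theta c_0\varepsilon^2 .
\]
For the constraint of Corollary~\ref{cor:gaps}, this implies $\chi_k/k<R_*-\theta c_0\varepsilon^2\leq(1-\theta)R_*\leq(1-\theta)\cC$ for all $k\leq K$. That contradicts Eq.~\eqref{eq:truncation} and proves the claim.

If the machine does not halt, the left side of Eq.~\eqref{S:test} is at least $-|\cX|+\gamma$. Each $f_k$ is the minimum of an explicit polynomial over a compact semialgebraic set, and can be computed to accuracy $\gamma/8$. Computing $f_1,\ldots,f_K$ would therefore decide the halting problem. This proves part (b) and completes the proof of Theorem~3.

\end{document}
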